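# Counting Markov Equivalent DAGs by Matrix Multiplication and by a Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wienöbst, Bannach and Liśkiewicz showed that the size of a Markov equivalence class on $n$ vertices can be computed with $O(n^4)$ operations. We lower the exponent to $\omega+\varepsilon$, where $\omega$ is the exponent of matrix multiplication, and obtain a truly subcubic bound even when every bit operation is charged. We also express the size as an explicit determinant, which places the problem in $\mathrm{NC}^2$. Conversely, the problem is at least as hard as triangle detection, and it is $\#\mathrm{L}$-hard.

## 1. Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). The class is described by a partially directed graph, its CPDAG (Verma and Pearl, 1990; Andersson et al., 1997). Its size measures how much the data leave undecided. Methods for designing experiments (He and Geng, 2008) and for estimating causal effects (Maathuis et al., 2009) need many such sizes, so the cost of a single count matters.

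The early counting algorithms choose a source vertex and recurse, which takes exponential time in the worst case. Wienöbst et al. (2023) reached polynomial time by choosing a whole maximal clique instead. Liu et al. (2025) accelerated this *Clique-Picking* algorithm by transferring the subproblems found for one root clique to another. They retain its recursion, which involves $\Theta(n^3)$ factors in the worst case.[^1] Table 1 summarizes the development.

[^1]: Take a clique $Q$ of size $N$, a pendant vertex at each vertex of $Q$, and $N$ disjoint edges completely joined to $Q$. The pendant edges produce $N$ different subproblems. Each has $N$ maximal cliques, and each of those leaves $N-1$ components.

| | Approach | Operations |
|---|---|---|
| He et al. (2015) | Root-Picking | $O(n!)$ |
| Talvitie and Koivisto (2019) | Dynamic programming | $O(\kappa!\,2^\kappa\kappa^2n)$ |
| Wienöbst et al. (2023) | Clique-Picking | $O(k^2(n+m))\subseteq O(n^4)$ |
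| Liu et al. (2025) | Clique-Picking with transfer | recursion of size up to $\Theta(n^3)$ |
| This work | Clique-Merging | $O(m+nk^{\omega-1+\varepsilon})\subseteq O(n^{\omega+\varepsilon})$ |
| This work | Variant for small cliques | $O(2^\kappa\kappa n)$ |

*Table 1: Counting on a chordal graph with $n$ vertices, $m$ edges and $k$ maximal cliques, each of size at most $\kappa$.*

As in the $O(n^4)$ bound, an *operation* is an instruction on $O(\log n)$-bit words or an arithmetic operation on *long integers* of $O(n\log n)$ bits. We reserve the word *time* for the word RAM without unit-cost long arithmetic.

### Our Contributions

Our central result strengthens the main theorem of Wienöbst et al. (2023) in three respects.

**Theorem 1 (Main).** *Let $C$ be a CPDAG with $n$ vertices and $m$ edges whose undirected part has $k$ maximal cliques. Fix $\varepsilon>0$.*

*(a) Algorithm 1 computes the size of the MEC of $C$ with $O(m+nk^{\omega-1+\varepsilon})\subseteq O(n^{\omega+\varepsilon})$ operations. Only $O(n+k^2)$ of them act on long integers, and none of these is a division. In particular, the size modulo a given $O(\log n)$-bit number is computable in time $O(n^{\omega+\varepsilon})$.*

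*(b) The exact size is computable with $O(n^{(3+\omega)/2+\varepsilon})$ bit operations.*

*(c) The size is the determinant of an integer matrix of order $2k-1$ that is computable from $C$ in logarithmic space. Hence the problem lies in $\mathrm{GapL}\subseteq\mathrm{NC}^2$.*

With $\omega<2.372$ (Alman et al., 2025), the bounds in (a) and (b) become $O(n^{2.372})$ and $O(n^{2.686})$. With the recent bound $\omega\le 9/4$ (OpenAI, 2026), they become $O(n^{2.25+\varepsilon})$ and $O(n^{2.625+\varepsilon})$. To our knowledge, no subcubic algorithm was known in either cost model, nor any $\mathrm{NC}$ algorithm.

The reason for the improvement is that the relevant counts satisfy *linear* equations on one clique tree. This lets us replace the recursion by a single pass over that tree. The same pass replaces the $O(n^4)$ setup for sampling.

**Theorem 2.** *After a setup within the bound of Theorem 1(a), a uniformly random DAG of the MEC can be drawn with $O(n+m)$ expected operations.*

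We also show that there is limited room for further improvement. A split graph is a graph whose vertices can be partitioned into a clique and an independent set.

**Theorem 3.** *The following hold even for CPDAGs that are undirected, connected split graphs.*

*(a) Suppose that the size of the MEC, or its residue modulo a given $O(\log n)$-bit prime, is computable in time $O(n^\gamma)$ for some $\gamma>2$. Then triangles in $n$-vertex graphs can be detected in time $O(n^\gamma)$.*

*(b) Computing the size is $\#\mathrm L$-hard under nonadaptive logspace reductions.*

The Triangle Detection Hypothesis asserts that finding a triangle needs time $n^{\omega-o(1)}$ (see Nogler et al., 2026). Under it, our exponent for modular counting is optimal. By Theorem 1(c) and Theorem 3(b), exact counting is equivalent to the integer determinant under nonadaptive logspace reductions.

Section 2 fixes notation, and Section 3 records applications. Section 4 develops the algorithm and the determinant. Section 5 treats sampling, Section 6 hardness, and Section 7 concludes. Three technical proofs are deferred to Section 8.

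## 2. Preliminaries

A *clique* is a possibly empty set of pairwise adjacent vertices. We write $N(v)$ for the neighborhood of $v$ and $N[v]=N(v)\cup\{v\}$. An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which the parents of every vertex form a clique. Its restriction to an induced subgraph is again an AMO.

Let $G$ be the undirected part of a CPDAG $C$, obtained by deleting all directed edges. Then $G$ is chordal, and the DAGs of the MEC are exactly those obtained from $C$ by orienting $G$ according to an AMO (Andersson et al., 1997). Our task is therefore to compute $\#\mathrm{AMO}(G)$ for a chordal graph $G=(V,E)$. We do not require $G$ to be connected.

The notation $\tilde O$ hides factors polylogarithmic in $n$. Integers of $L$ bits can be multiplied with $\tilde O(L)$ bit operations (Schönhage and Strassen, 1971). Two $b\times b$ matrices of such integers can be multiplied with $\tilde O(b^{\omega+\varepsilon}L)$ bit operations. For this, one applies a fixed rational bilinear algorithm recursively with denominators cleared, which lengthens entries by $O(\log b)$ bits. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ (Bürgisser et al., 1997, Chapter 15).

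The class $\#\mathrm L$ consists of the functions that count accepting paths of polynomial-time nondeterministic logspace machines. Their differences form $\mathrm{GapL}$. The integer determinant is complete for $\mathrm{GapL}$ (see Mahajan and Vinay, 1997). It lies in $\mathrm{NC}^2$, that is, it has uniform circuits of polynomial size and depth $O(\log^2n)$ (Berkowitz, 1984).

## 3. Applications of the Results

The undirected part of an interventional essential graph is also chordal, and its AMOs again correspond to the members of the class (Hauser and Bühlmann, 2012). We use nothing else about CPDAGs.

**Corollary 4.** *Theorems 1 and 2 hold for interventional essential graphs.*

Wienöbst et al. (2023, Section 3) implement the active learning strategies MinMaxMEC and MaxEntropy, as well as global-IDA, with one count per possible intervention result. In all three, the bound for each count drops from $O(n^4)$ to $O(n^{\omega+\varepsilon})$ operations.

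## 4. The Clique-Merging Algorithm

### 4.1 Further Definitions and Known Properties

A *clique tree* of $G$ is a tree $T$ on the maximal cliques in which the nodes containing any given vertex form a subtree. A chordal graph has $k\le n$ maximal cliques, of total size $O(n+m)$, and a clique tree can be found in linear time (Blair and Peyton, 1993). For disconnected $G$, we join the trees of its components arbitrarily.

We call the edges of $T$ *links*. Nodes and links together are its *elements*, and $x\in T$ ranges over both. A node $x$ has its clique as *label* $X_x$ and has sign $\sigma(x)=1$. A link $e$ has the intersection of its endpoints as label $X_e$ and has sign $\sigma(e)=-1$.

For a subtree $U$, let $V_U$ be the union of its labels and put $G_U=G[V_U]$. We use three standard properties.

- **(T1)** For a clique $S$, the elements whose labels contain $S$ form a nonempty subtree $T[S]$.
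- **(T2)** Every subtree $U$ is a clique tree of $G_U$.
- **(T3)** Deleting a link $e$ leaves two *sides* $T_1,T_2$ with $V_{T_1}\cap V_{T_2}=X_e$. No edge of $G$ joins $V_{T_1}\setminus X_e$ to $V_{T_2}\setminus X_e$.

We also need the following fact about AMOs.

- **(P)** No induced path $v_0,\dots,v_r$ with $r\ge1$ has both $v_0\to v_1$ and $v_r\to v_{r-1}$.

This is clear for $r=1$. For $r>1$, some inner vertex would have two nonadjacent parents.

### 4.2 Basics of the Clique-Merging Algorithm

A vertex set is *initial* in an AMO if no edge enters it from outside. An element of $T$ is initial if its label is. An AMO *starts with* an ordered clique $S$ if $S$ is initial and is oriented according to that order.

**Definition 5.** For a clique $S$, let $a_G(S)$ be the number of AMOs of $G$ that start with a fixed order of $S$. For an element $x$, put

$$
c(S,x)=\begin{cases}\sigma(x)\,(|X_x|-|S|)!&\text{if }S\subseteq X_x,\\ 0&\text{otherwise.}\end{cases}
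$$

Reordering an initial clique preserves acyclicity and morality, so $a_G(S)$ does not depend on the order. Clearly $a_G(\emptyset)=\#\mathrm{AMO}(G)$.

Moreover, $a_G(S)\ge1$. To see this, root $T$ at a node containing $S$. List $S$, and then list the new vertices of each node in preorder. The earlier neighbors of a vertex all lie in its topmost node, so this list defines an AMO.

The invariance under reordering is due to Wienöbst et al. (2023, Section 4.2). The next two lemmas refine their observations that every AMO has an initial maximal clique and that two such cliques meet in a separator.

**Lemma 6.** *Let the clique $S$ be initial in an AMO. Then $V_{T[S]}$ is initial, and $S$ lies in an initial maximal clique.*

*Proof.* We have $V_{T[S]}=S\cup Y$, where $Y$ consists of the vertices outside $S$ adjacent to all of $S$. A vertex of $Y$ has all of $S$ among its parents. By morality, its other parents lie in $Y$. Thus $S\cup Y$ is initial. If $Y\ne\emptyset$, choose $y\in Y$ without a parent in $Y$. Then $S\cup\{y\}$ is an initial clique, and we iterate. ∎

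**Lemma 7.** *Fix an AMO and a subtree $U$ for which $V_U$ is initial. Delete the initial links of $U$, and call the resulting subtrees pieces. Every piece has exactly one initial node. This node contains the label of every deleted link incident with the piece. Consequently,*

$$
\sum_{x\in U,\ x\text{ initial}}\sigma(x)=1. \tag{1}
$$

*Proof.* A subset of $V_U$ is initial in $G$ exactly if it is initial in $G_U$. By (T2), we may therefore assume $U=T$.

Let $R$ be a piece. A vertex of $V_R$ with a neighbor outside $V_R$ also occurs in a node outside $R$. It therefore lies in the label of a deleted link incident with $R$. Such labels are initial subsets of $V_R$, so $V_R$ is initial. By Lemma 6, applied to $G_R$, the empty set and each of these labels lie in some initial node of $R$.

It remains to prove uniqueness. Suppose that $K\neq K'$ are initial nodes of $R$. Then $S=K\cap K'$ is initial. Every link between $K$ and $K'$ contains $S$, and contains it properly because the link was not deleted. Hence $G-S$ has a path from $K\setminus S$ to $K'\setminus S$. A shortest one is induced. Its first edge is directed out of $K$ and its last edge out of $K'$, contradicting (P).

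Finally, there is one more piece than there are deleted links, which gives (1). ∎

Signed sums over cliques and separators are familiar from decomposable models (Lauritzen, 1996). Here they yield linear equations for $a_G$.

**Proposition 8 (Sum rule).** *For every clique $S$,*

$$
a_G(S)=\sum_{x\in T}c(S,x)\,a_G(X_x).
$$

*If $S=X_e$ for a link $e$, the equation also holds with the sum restricted to either side of $e$.*

*Proof.* Fix an order of $S$, and let $\mathcal A$ be the set of AMOs starting with it. If $S\subseteq X_x$, then $(|X_x|-|S|)!$ orders of $X_x$ begin with this order. Hence $x$ is initial in exactly $(|X_x|-|S|)!\,a_G(X_x)$ members of $\mathcal A$. By Lemma 6, equation (1) holds with $U=T[S]$ for every member of $\mathcal A$. Summing over $\mathcal A$ proves the first claim.

Now let $S=X_e$ and let $T_1$ be a side of $e$. By (T3), $V_{T_1}$ is initial in every member of $\mathcal A$. Lemma 6, applied to $G_{T_1}$, shows that $V_U$ is initial for $U=T_1[S]$. Sum (1) for this $U$. ∎

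Cutting at an arbitrary link does not factor the counts. Cutting at a smallest link does.

**Proposition 9 (Product rule).** *Let $e$ be a link whose label $S$ has minimum size among all links. Let $T_1,T_2$ be its sides and $G_i=G_{T_i}$. For every clique $X$ of $G_1$ with $|X|\ge|S|$,*

$$
a_G(X)=a_{G_1}(X)\,a_{G_2}(S).
$$

*More precisely, fix an order of $X$. The AMOs of $G$ starting with $X$ are exactly the unions $\alpha_1\cup\alpha_2$, where $\alpha_1$ is an AMO of $G_1$ starting with $X$, and $\alpha_2$ is an AMO of $G_2$ starting with $S$ in the order induced by $\alpha_1$.*

*Proof.* Take an AMO of $G$ starting with $X$, and a topological ordering of it. Let $v$ be the first vertex of $V_{T_2}\setminus S$, and let $P$ be its parent set. By (T3), $P\subseteq S$.

Suppose that $P\ne S$. Then $|P|<|S|$, so $P$ contains neither $X$ nor the label of any link. Thus $G-P$ is connected and contains a path from $v$ to $X\setminus P$. Take a shortest one. Its first edge is directed out of $v$, because the path avoids $P$. Its last edge is directed out of $X$. This contradicts (P).

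Hence $P=S$, and all of $S$ precedes all of $V_{T_2}\setminus S$. The restrictions to $G_1$ and $G_2$ therefore have the stated form.

Conversely, $V_{T_1}$ is initial in any such union. A directed cycle would then lie within $\alpha_1$ or within $\alpha_2$, so there is none. Vertices of $V_{T_1}$ have the same parents as in $\alpha_1$, and all others have the same parents as in $\alpha_2$. So the union is an AMO starting with $X$. ∎

### 4.3 The Algorithm

We rebuild $T$ by inserting its links from largest to smallest, as in the spanning tree algorithm of Kruskal (1956). Each new link is then a smallest link of the subtree it creates. The sum rule supplies the two factors that the product rule needs.

> **Algorithm 1: Clique-Merging**
>
> **Input:** a chordal graph $G$. **Output:** $\#\mathrm{AMO}(G)$.
>
> 1. Compute a clique tree $T$ and the numbers $0!,\dots,n!$. For every link $e$ and element $x$, record whether $X_e\subseteq X_x$.
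> 2. Let $F$ be the forest with all nodes of $T$ and no links. Set $z(x)\gets1$ for every node $x$.
> 3. For each link $e$, in order of nonincreasing $|X_e|$:
>    - Let $U_1,U_2$ be the components of $F$ containing its endpoints.
>    - Set $t_i\gets\sum_{x\in U_i}c(X_e,x)\,z(x)$ for $i=1,2$.
>    - Multiply $z$ by $t_2$ on $U_1$ and by $t_1$ on $U_2$.
>    - Set $z(e)\gets t_1t_2$ and insert $e$ into $F$.
> 4. Return $\sum_{x\in T}c(\emptyset,x)\,z(x)$.

*Proof of Theorem 1(a).* We show that every component $U$ of $F$ satisfies

$$
z(x)=a_{G_U}(X_x)\qquad\text{for all }x\in U. \tag{2}
$$

Initially $G_U$ is complete and both sides equal $1$. Consider the insertion of $e$. By (2) and the sum rule for $G_{U_i}$, we have $t_i=a_{G_{U_i}}(X_e)$. Every link of the merged component has a label of size at least $|X_e|$. So does every node, since it is incident with one of these links. The product rule therefore applies to all labels, including $X_e$, and gives exactly the updates in step 3. At the end $F=T$, and step 4 returns $a_G(\emptyset)$ by the sum rule.

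The factorials need $O(n)$ operations, and steps 2–4 need $O(k^2)$. None of these is a division. By (2), $1\le z(x)\le n!$, so all numbers have $O(n\log n)$ bits.

For the inclusion table, multiply the incidence matrix of the labels by its transpose and test whether $|X_e\cap X_x|=|X_e|$. This matrix has $2k-1$ rows and $n\ge k$ columns. Splitting it into $O(n/k)$ square blocks gives time $O(nk^{\omega-1+\varepsilon})$. ∎

Without fast matrix multiplication, one can mark each $X_e$ in turn and scan all labels. The algorithm then needs $O(k(n+m))$ operations, a factor $k$ below the bound for Clique-Picking.

Part (b) of Theorem 1 follows by processing the links in batches (Section 8.1). A different batching gives the last row of Table 1 (Section 8.2).

**Proposition 10.** *If all cliques of $G$ have at most $\kappa$ vertices, then $\#\mathrm{AMO}(G)$ is computable with $O(2^\kappa\kappa n)$ operations.*

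**Example 11.** The running example of Wienöbst et al. (2023) has nodes $K_1=\{1,2,3\}$, $K_2=\{2,3,4,5\}$ and $K_3=\{2,3,5,6\}$, with links $e_1=K_1K_2$ and $e_2=K_2K_3$. Inserting $e_2$ gives $t_1=t_2=1$. Inserting $e_1$ gives $t_1=1$ and $t_2=2!-1!+2!=3$. In the order $K_1,e_1,K_2,e_2,K_3$, we obtain $z=(3,3,1,1,1)$. The output is

$$
3!\cdot3-2!\cdot3+4!-3!+4!=54 .
$$

For a $d$-tree, all values of $z$ remain $1$. The output is $(n-d)(d+1)!-(n-d-1)\,d!$, which agrees with the formula of Engel and Schmid (2026, Proposition 3.5). ⋄

### 4.4 A Determinant Formula

Root $T$ at a node $r$. For a link $e$, let $T_e^{\uparrow}$ be the side containing $r$, let $T_e^{\downarrow}$ be the other side, and let $v_e$ be the endpoint of $e$ in $T_e^\downarrow$. Every element other than $r$ equals $e$ or $v_e$ for exactly one link $e$.

Given a vector $y=(y_x)_{x\in T}$, define a matrix $M=M(T,r,y)$ with rows and columns indexed by the elements:

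$$
\begin{aligned}
M[r,x]&=y_x&&\text{for }x\in T,\\
M[v_e,x]&=c(X_e,x)&&\text{for }x\in T_e^{\downarrow}\cup\{e\},\\
M[e,x]&=-c(X_e,x)&&\text{for }x\in T_e^{\uparrow}\cup\{e\}.
\end{aligned}
$$

All other entries are zero.

**Theorem 12.** *We have $\det M(T,r,y)=\sum_{x\in T}y_x\,a_G(X_x)$. In particular, for $y_x=\sigma(x)\,|X_x|!$ the determinant equals $\#\mathrm{AMO}(G)$.*

*Proof.* We use induction on the number of nodes. A single node has $a_G(X_r)=1$, as required.

Otherwise, put $\mathbf a=(a_G(X_x))_{x\in T}$. Since $c(X_e,e)=-1$, the second part of the sum rule says that every row except row $r$ is orthogonal to $\mathbf a$. Let $M'$ arise from $M$ by deleting row and column $r$. Coordinate $r$ of the identity $\det(M)\,\mathbf a=\operatorname{adj}(M)\,M\mathbf a$ reads

$$
\det(M)\,a_G(X_r)=\det(M')\,(y\cdot\mathbf a).
$$

As $a_G(X_r)>0$, it suffices to show $\det M'=a_G(X_r)$.

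Among the links with labels of minimum size, choose $e$ farthest from $r$. Write $T_1=T_e^\uparrow$, $T_2=T_e^\downarrow$ and $v=v_e$. Suppose that the label of a link $f\ne e$ is contained in $X_e$, or in a label on the side of $e$ opposite to $f$. Then $X_f\subseteq X_e$ by (T1), and hence $X_f=X_e$.

By the choice of $e$, this does not happen for any $f\in T_2$. So the rows indexed by $T_2\setminus\{v\}$ vanish outside $T_2$.

A row indexed by $T_1\setminus\{r\}$ belongs to a link $f\in T_1$. If it does not vanish on $T_2\cup\{e\}$, then $X_f=X_e$, and on these columns it equals row $v$ up to sign. Row $v$ vanishes on $T_1$. Adding or subtracting row $v$ therefore clears these entries and changes no others.

After these row operations, $M'$ is block lower triangular with respect to the order $T_1\setminus\{r\}$, $\{e\}$, $T_2$. Its diagonal blocks are as follows.

1. The first is $M(T_1,r,y')$ without row and column $r$, for any $y'$. Taking $y'$ to be the unit vector at $r$, induction shows that its determinant is $a_{G_{T_1}}(X_r)$.
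2. The second is the single entry $1$.
3. The third is $M(T_2,v,c(X_e,\cdot))$. By induction and the sum rule, its determinant is $a_{G_{T_2}}(X_e)$.

By the product rule, these determinants multiply to $a_G(X_r)$. The last assertion of the theorem follows from the sum rule for $S=\emptyset$. ∎

For Example 11, rooted at $K_1$, the formula reads

$$
\det\begin{pmatrix}6&-2&24&-6&24\\-1&1&0&0&0\\0&-1&2&-1&2\\0&0&-1&1&0\\0&0&0&-1&1\end{pmatrix}=54 .
$$

Parallel algorithms for chordal graphs are classical (see Klein, 1996). We need the following logspace version, which we prove in Section 8.3 for completeness.

**Lemma 13.** *A clique tree of a chordal graph is computable in logarithmic space.*

*Proof of Theorem 1(c).* Compute $T$ by Lemma 13. Membership in a side of a link is an undirected connectivity question, decidable in logarithmic space (Reingold, 2008). Factorials are computable in logarithmic space because iterated integer multiplication is (Hesse et al., 2002). Hence so is the matrix of Theorem 12. ∎

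## 5. Uniform Sampling of Markov Equivalent DAGs

We combine Algorithm 1 with the rejection step of Wienöbst et al. (2023, Section 5). They prove the following bound.

- **(R)** Given a chain of nonempty proper subsets of a finite set, a uniformly random permutation of that set has none of them as a prefix with probability at least $1/2$.

Consider the triples $(U,S,u)$ in which $U$ is one of the two components joined by some link $e$ in step 3, $S=X_e$, and $u$ is the endpoint of $e$ in $U$. Add the triple $(T,\emptyset,r)$ for an arbitrary node $r$. Call a node $x\in U[S]$ *eligible* if no link between $u$ and $x$ has label $S$.

> **Algorithm 2:** $\mathrm{draw}(U,S,u)$
>
> 1. Choose an eligible node $x$ with probability proportional to $(|X_x|-|S|)!\,a_{G_U}(X_x)$. Choose a uniform permutation $\pi$ of $X_x\setminus S$.
> 2. If the label of some link between $u$ and $x$ is the union of $S$ and a prefix of $\pi$, return to step 1.
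> 3. Let $e_1,\dots,e_h$ be the successive links by which Algorithm 1 enlarged the component of $x$ to $U$. Let $W_j$ be the component attached by $e_j$, and let $u_j$ be the endpoint of $e_j$ in it.
> 4. Output $\pi$, followed by $\mathrm{draw}(W_j,X_{e_j},u_j)$ for $j=1,\dots,h$.

*Proof of Theorem 2.* We claim that a fixed order of $S$, followed by the output, is a topological ordering of a uniformly random AMO of $G_U$ starting with $S$. We argue by induction on the size of $U$.

Fix such an AMO and apply Lemma 7 to $U[S]$. Each initial node $x\in U[S]$ determines a permutation $\pi$ for which the AMO starts with $(S,\pi)$. If $x$ lies in the piece of $u$, no link between them is initial. Then $x$ is eligible and $(x,\pi)$ is accepted. Otherwise, take the deleted link on that path nearest to $x$. Its label is an initial subset of $X_x$ containing $S$, so $(x,\pi)$ is never accepted.

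Thus the accepted pairs partition the AMOs under consideration. The part of $(x,\pi)$ has size $a_{G_U}(X_x)$ and is chosen with probability proportional to that size. By induction and Proposition 9, applied successively to $e_1,\dots,e_h$ with $X=X_x$, step 4 samples uniformly from this part. This proves the claim.

For the setup, note that by (2) the weights in step 1 are summands computed by Algorithm 1. We store the merge history, the incidence matrix of the labels, and one alias table per triple. An alias table is built with $O(k)$ operations and supports a draw with $O(1)$ operations (Vose, 1991). For every element $x$ and node $u$, we also store a pointer to the first link on the path from $x$ to $u$ whose label is a proper subset of $X_x$. One traversal per element finds these pointers, with $O(k^2)$ operations in total.

By (T1), the link labels between $x$ and $u$ that are contained in $X_x$ decrease under inclusion towards $u$. The pointers list the distinct ones. For eligible $x$, these lie strictly between $S$ and $X_x$. To perform step 2, take them in increasing order and advance a single index through $\pi$ while its entries lie in the current label $Y$. Then $Y\setminus S$ is a prefix exactly if $|Y\setminus S|$ entries have been passed.

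A trial at $x$ therefore costs $O(\ell_x)$, where $\ell_x=|X_x\setminus S|\ge1$. By (R), it succeeds with probability $q_x\ge1/2$. If $p_x$ is the probability of proposing $x$, the expected cost of all trials in one call is of order

$$
\frac{\sum_xp_x\ell_x}{\sum_xp_xq_x}\le 2\,\frac{\sum_xp_xq_x\ell_x}{\sum_xp_xq_x}.
$$

The right side is twice the expected length of the accepted permutation. Every vertex is output once, so $\mathrm{draw}(T,\emptyset,r)$ needs $O(n)$ expected operations. Orienting the edges adds $O(m)$. ∎

## 6. Complexity of Counting on Split Graphs

Encoding set containment in a split graph is a standard device (see Borassi et al., 2016). In our setting it turns $\#\mathrm{AMO}$ into a weighted count of chains. Put $g(j)=(j+1)!-j!=j\cdot j!$.

**Lemma 14.** *Let $G$ consist of a clique $Q$ of size $d$ and an independent set $I$, where $\emptyset\ne N(v)\subsetneq Q$ for all $v\in I$. Then*

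$$
\#\mathrm{AMO}(G)=\sum_{t\ge0}\ \sum_{\substack{v_1,\dots,v_t\in I\\ N(v_1)\subsetneq\dots\subsetneq N(v_t)}}(d-s_t)!\prod_{i=1}^tg(s_i-s_{i-1}),
$$

*where $s_0=0$ and $s_i=|N(v_i)|$.*

*Proof.* The star with center $Q$ and leaves $N[v]$, $v\in I$, is a clique tree. We have $a_G(Q)=1$. The sum rule restricted to a leaf gives $a_G(N[v])=a_G(N(v))$. Since $g(0)=0$, the sum rule for $S\subseteq Q$ becomes

$$
a_G(S)=(d-|S|)!+\sum_{v\in I:\ S\subsetneq N(v)}g(|N(v)|-|S|)\,a_G(N(v)).
$$

Expand this recurrence from $S=\emptyset$. ∎

*Proof of Theorem 3(a).* Let $H$ be a graph with vertex set $W$, where $|W|=\nu\ge2$. Let $Q$ consist of three copies of $W$, and write $Y^{(i)}$ for the $i$-th copy of $Y\subseteq W$. For each $u\in W$, add two independent vertices with neighborhoods

$$
\begin{aligned}
A_u&=\{u\}^{(1)}\cup N_H(u)^{(2)}\cup(W\setminus N_H(u))^{(3)},\\
B_u&=N_H(u)^{(1)}\cup(W\setminus N_H(u))^{(2)}\cup W^{(3)}.
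\end{aligned}
$$

The resulting graph $G$ has $5\nu$ vertices, and $|A_u|=\nu+1<2\nu=|B_u|$.

We have $A_u\subseteq B_v$ exactly if $uv$ is an edge of $H$ that lies in no triangle. Hence $H$ is triangle-free exactly if the number $J$ of such ordered pairs is $2|E_H|$. Lemma 14 gives

$$
\#\mathrm{AMO}(G)=(3\nu)!+\nu\,g(\nu+1)(2\nu-1)!+\nu\,g(2\nu)\,\nu!+J\,g(\nu+1)\,g(\nu-1)\,\nu!.
$$

Find a prime $p$ with $\nu^2<p\le2\nu^2$ by sieving. The coefficient of $J$ is invertible modulo $p$, and $J<p$. So the residue of $\#\mathrm{AMO}(G)$ determines $J$. The reduction takes time $\tilde O(\nu^2)$. ∎

*Proof of Theorem 3(b).* Consider a digraph with layers $L_1,\dots,L_\ell$ of equal size $\nu$, all of whose arcs lead from one layer to the next. Counting the paths from $L_1$ to $L_\ell$ is $\#\mathrm L$-hard, by the usual time-stamped configuration graph.

Let $Q$ contain two elements $u,u'$ for each vertex $u$. For $v\in L_i$, let $S_v\subsetneq Q$ consist of:

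- the element $v$;
- for each $u\in L_{i-1}$, the element $u$ if $u\to v$ is an arc, and $u'$ otherwise;
- both elements of every vertex in $L_1\cup\dots\cup L_{i-2}$.

The size of $S_v$ is $s_1=1$ in the first layer and $s_i=(2i-3)\nu+1$ in layer $i\ge2$. For $u\in L_{i-1}$ and $v\in L_i$, we have $S_u\subseteq S_v$ exactly if $u\to v$. Thus strict chains of $\ell$ such sets correspond to paths from $L_1$ to $L_\ell$.

Let $G_j$ consist of the clique $Q$ and, for every $v$, of $j$ independent vertices with neighborhood $S_v$. By Lemma 14, $\#\mathrm{AMO}(G_j)$ is a polynomial in $j$ of degree at most $\ell$. Its coefficient of $j^\ell$ is the number of paths times

$$
\Gamma=(|Q|-s_\ell)!\prod_{i=1}^{\ell}g(s_i-s_{i-1}).
$$

Taking the $\ell$-th finite difference, the number of paths equals

$$
\frac1{\ell!\,\Gamma}\sum_{j=0}^{\ell}(-1)^{\ell-j}\binom{\ell}{j}\,\#\mathrm{AMO}(G_j).
$$

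The graphs $G_j$ can be constructed in logarithmic space. Iterated sums, iterated products and division are computable in logarithmic space as well (Hesse et al., 2002). ∎

## 7. Conclusion

A sum rule and a product rule on one clique tree determine the size of a Markov equivalence class. They give a subcubic algorithm, a faster setup for sampling, and a determinant formula that settles the parallel complexity up to logspace reductions.

One gap remains. For exact counting with all bit operations charged, our exponent is $(3+\omega)/2$, whereas the conditional lower bound is $\omega$. We have also not evaluated the algorithms experimentally.

## 8. Missing Proofs

### 8.1 Proof of Theorem 1(b)

We use the standard device of splitting long integers into digits, which turns a matrix–vector product into a matrix product.

Put $b=\lceil\sqrt n\,\rceil$, and call $\lfloor|X_x|/b\rfloor$ the *band* of an element $x$. Cut the sorted list of links into $O(b)$ *phases*, each consisting of at most $b$ consecutive links from one band.

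Fix a phase with band $q$. Let $U_1,\dots,U_p$, where $p\le2b$, be the components of $F$ at its start that contain an endpoint of one of its links. Let $z_0$ be the values of $z$ at that moment. For the links $e$ of the phase, define

$$
y(e,j)=\sum_{x\in U_j}c(X_e,x)\,z_0(x).
$$

*Executing the phase, given $y$.* On $U_j$, we represent $z$ as $\lambda_jz_0$ with a single integer $\lambda_j\le n!$. For links inserted during the phase, we store $z$ explicitly. Each $t_i$ is then a sum of $O(b)$ terms of the form $\lambda_jy(e,j)$ or $c(X_e,f)z(f)$. Each update needs $O(b)$ multiplications, and writing out $z$ at the end needs $O(n)$. The phase thus takes $O(n)$ long operations, or $\tilde O(n^2)$ bit operations.

*Forming blocks.* Split each $U_j$ by band. Split each resulting class into as few *blocks* of at most $b$ elements as possible. We claim that there are $O(b)$ blocks.

Root $T$, and let $n_j$ be the number of vertices whose topmost node lies in $U_j$. Then $\sum_jn_j\le n$. Every other vertex of $V_{U_j}$ belongs to the label of the link directly above $U_j$. That link was not inserted before the phase, so

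$$
|V_{U_j}|<(q+1)b+n_j .
$$

On the other hand, every label in $U_j$ has size at least $qb$. Indeed, the links of $U_j$ were inserted earlier, and each of its nodes is incident with such a link or with a link of the phase.

Hence $U_j$ meets at most $2+n_j/b$ bands. There are at most $2p+n/b=O(b)$ classes, with fewer than $2n$ elements in total. This proves the claim.

*The contribution of a block.* Let $B$ be a block in band $q'\ge q$, and put $h=\max\{0,(q'-q-1)b\}$. If $e$ is a link of the phase, $x\in B$ and $X_e\subseteq X_x$, then

$$
h\le|X_x|-|X_e|\le h+2b .
$$

Therefore $c(X_e,x)=h!\,A[e,x]$ for an integer matrix $A$ with entries of $O(b\log n)$ bits. Up to sign, its nonzero entries are among the $O(n)$ quotients $(h+i)!/h!$ with $b\mid h$, $0\le i\le2b$ and $h+i\le n$. We tabulate these once.

Put $\beta=2^{b\lceil\log_2(n+1)\rceil}$. Since $z_0(x)\le n!<\beta^b$, we can write $z_0(x)=\sum_{i<b}Z[x,i]\,\beta^i$ with digits of $O(b\log n)$ bits. Then

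$$
\sum_{x\in B}c(X_e,x)\,z_0(x)=h!\sum_{i<b}(AZ)[e,i]\,\beta^i .
$$

Both $A$ and $Z$ have at most $b$ rows and columns, so computing $AZ$ costs $\tilde O(b^{\omega+1+\varepsilon})$ bit operations. For each $e$, we add the shifted entries in a balanced binary tree, multiply by $h!$, and add the result to $y(e,j)$. This costs $\tilde O(n)$ per link and $\tilde O(b^3)$ per block.

There are $O(b^2)$ blocks over all phases. The total cost is

$$
\tilde O\big(b^{\omega+3+\varepsilon}+bn^2\big)\subseteq O\big(n^{(3+\omega)/2+\varepsilon}\big),
$$

which also covers steps 1 and 4 of the algorithm. ∎

### 8.2 Proof of Proposition 10

We insert all links with labels of one size $s$ together. For a component $U$ present beforehand and an $s$-clique $Y$ of $G_U$, the sum rule and (2) give

$$
a_{G_U}(Y)=\sum_{x\in U}c(Y,x)z(x).
$$

To obtain all these numbers, list the pairs $(Y,x)$ with $Y\subseteq X_x$ and $|Y|=s$, and radix-sort them by component and by $Y$. Over all $s$, this costs $O(2^\kappa\kappa n)$ operations.

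The new links join the components into trees. Root each such tree, and break ties in step 3 by inserting its links from the top down. Suppose that $U$ is joined to its parent $U'$ by a link $e$. Put $p_U=a_{G_U}(X_e)$ and $q_U=a_{G_{U'}}(X_e)$.

By the product rule, an insertion scales the counts of all cliques of size at least $s$ on one side by a common factor. Let $\lambda$ be the factor accumulated by $U'$ before $e$ is inserted. Inserting $e$ scales $U$ by $\lambda q_U$, and scales all previously attached components by $p_U$. Later insertions in this batch preserve the ratio of the factors of $U$ and $U'$. The final factors therefore satisfy

$$
\lambda_{\mathrm{root}}=\prod_{U\ne\mathrm{root}}p_U,\qquad \lambda_U=\lambda_{U'}\,q_U/p_U,
$$

and the final value of $z(e)$ is $\lambda_{U'}q_U$. Computing and applying these factors takes $O(n)$ operations for each of the at most $\kappa$ sizes. ∎

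### 8.3 Proof of Lemma 13

A complete graph has a single node, so assume that $G$ is not complete. For distinct nonadjacent vertices $u,v$, let $S(u,v)$ consist of the neighbors of $u$ that have a neighbor in the component of $G-N[u]$ containing $v$. Put

$$
K(u,v)=\bigcap_{w\in S(u,v)\cup\{u\}}N[w].
$$

Membership in these sets is decidable in logarithmic space (Reingold, 2008).

We claim that every maximal clique $K$ has this form. In some clique tree, choose a link $KK'$ whose label $S$ is largest among the links at $K$. Take $u\in K\setminus S$ and $v\in K'\setminus S$. Both are adjacent to all of $S$, and $S$ separates them by (T3). Hence $S(u,v)=S$.

If another node contained $S\cup\{u\}$, then by (T1) so would a link at $K$, contrary to the choice of $S$. Thus $K$ is the only maximal clique containing $S\cup\{u\}$, and $K=K(u,v)$.

We can therefore list the maximal cliques in logarithmic space. For every pair, test whether $K(u,v)$ is a maximal clique not produced by an earlier pair.

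Give each pair $KK'$ of maximal cliques the weight $|K\cap K'|$. If $k_v$ maximal cliques contain $v$, then any spanning tree has weight at most $\sum_v(k_v-1)$. Equality holds exactly for clique trees, so every maximum-weight spanning tree is a clique tree. Order the pairs by nonincreasing weight, breaking ties lexicographically. Kruskal's algorithm selects a pair exactly if the earlier pairs do not connect its ends. This is again an undirected connectivity question. ∎
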